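# Universal local statistics in the Lyapunov spectrum of the block Anderson model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the product of $M$ transfer matrices of the one-dimensional block Anderson model with $N\times N$ GOE or GUE blocks, at any fixed energy and any fixed non-zero disorder strength. For $M,N\to\infty$ with $M/N\to\tau\in(0,\infty)$, we prove that the singular values have the local statistics of Brownian motion on the general linear group, in the bulk and at the soft edge. For GUE blocks these are the determinantal processes that Akemann, Burda and Kieburg found for products of Ginibre matrices. The interpolation parameter is the squared width-to-spacing ratio, as they proposed, and we compute it. We also determine the limiting Lyapunov spectrum and the asymptotics of its individual gaps. All results concern the $j$-th largest singular value with $j\le(1-\varepsilon)N$, so the exponents closest to zero are not covered.

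## I. Introduction

The singular values of long matrix products are best understood when the factors are isotropic, since they then evolve independently of the singular vectors. One standard example is the DMPK equation for a quantum wire [5], where isotropy is postulated. A second is the product of $M$ complex Ginibre matrices of size $N$. For $M\propto N$, Akemann, Burda and Kieburg [1] and Liu, Wang and Wang [2] found that its unfolded bulk spectrum is determinantal, with a kernel equivalent to

$$
K_a(u,u')=\frac1\pi\sum_{m\in\mathbb Z}e^{-2\pi^2am(m-1)}\,\mathrm{Re}\,\frac{e^{i\pi(u'+(2m-1)u)}}{2\pi ma+i(u'-u)} .\tag{I.1}
$$

It interpolates between the picket fence ($a\to0$) and the sine kernel ($a\to\infty$). Johansson [3] had obtained it for Dyson's Brownian motion with equidistant initial points.

The authors of [1] conjectured that this statistics is universal. They also proposed that, for a general product, $a$ is the squared ratio of the width of a finite-time Lyapunov exponent to the spacing of the exponents.

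In the present work we prove both statements for a product that is not isotropic and that comes from a Hamiltonian. The block Anderson model, a version of Wegner's orbital model [6], is

$$
\psi_{n+1}+\psi_{n-1}+\lambda V_n\psi_n=E\psi_n,\qquad 
T_n=\begin{pmatrix}E-\lambda V_n&-1\\1&0\end{pmatrix},\tag{I.2}
$$

with independent $N\times N$ matrices $V_n$ from the GOE ($\beta=1$) or the GUE ($\beta=2$). The energy $E\in\mathbb R$ and the disorder $\lambda>0$ are arbitrary and fixed. Only one corner of $T_n$ is random, and we have no formula for the joint density of the singular values of $T_M\cdots T_1$.

Our first result gives the unfolding. There is a function $\gamma$ with $\gamma'<0$ such that the Lyapunov exponents satisfy, for $j\le(1-\varepsilon)N$,

$$
\gamma_j=\gamma(j/N)+O(1/N),\qquad \gamma_j-\gamma_{j+1}=\frac{|\gamma'(j/N)|+o(1)}{N}.\tag{I.3}
$$

Its inverse is given in Theorem 1. At $E=0$ one has $\gamma(x)=\frac12\operatorname{arsinh}\big(\lambda^2(1-x)/2\big)$, which differs from the linear spectrum of the DMPK equation.

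Our main result, Theorem 2, is that the local statistics is nevertheless universal. Let $M/N\to\tau\in(0,\infty)$, $j\to\infty$ and $j/N\to x\in[0,1)$. Then the unfolded singular values around the $j$-th one converge to a process that depends only on $\beta$ and on

$$
a=\frac{1}{\beta\,\tau\,|\gamma'(x)|}.\tag{I.4}
$$

For $\beta=2$ its kernel is (I.1). Theorem 3 is the corresponding statement at the soft edge.

The closest earlier results are the following. Ahn [4] proved soft edge universality for unitarily invariant complex factors. Wang and Wolfs [7] derived the local kernels of the unitary DMPK ensemble. DMPK-type evolutions have been obtained from Hamiltonians at vanishing disorder [8], and for the transmission eigenvalues of Gaussian band matrices [9], which probe the singular values nearest to one. For (I.2) with GOE blocks, Drogin [10] proved that every Lyapunov gap is at least $c/N$. Equation (I.3) sharpens this bound to an asymptotic equality in our range of $j$. Grabsch [11] computed the Lyapunov spectrum of a continuum white-noise analogue for $\beta=2$.

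The proof has two ingredients. First, we follow a subspace of dimension $xN$ and measure its volume in a three-parameter family of norms. The resulting function is transported by a flow that strictly contracts hyperbolic space, *whatever the subspace*. This gives estimates that do not deteriorate with the length of the wire. Stochastic characteristics [12] and hyperbolic contraction [13] are familiar tools for resolvents, and we adapt them to volumes.

Second, we show that finitely many Gram–Schmidt vectors at a time determine the bulk singular values. This is a bulk counterpart of an idea of Olshanski and Vershik [14]. Diffusion limits for the Gram matrix of the first few vectors appear in [15].

The article is organised as follows. Section II introduces the reference process and the Gram–Schmidt criterion. Section III contains the contraction and the unfolding. The bulk and the soft edge are treated in Secs. IV and V, and the relation to Dyson's Brownian motion in Sec. VI. We summarise in Sec. VII. Appendix A proves the criterion and Appendix B computes $\gamma$.

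## II. Preliminaries

Let $\mathbb F=\mathbb R,\mathbb C$ for $\beta=1,2$, and put $\iota=2/\beta-1$. We normalise $\mathbb E|(V_n)_{ab}|^2=(1+\iota\delta_{ab})/N$. The matrix

$$
Y=(T_M\cdots T_1)^\dagger\,T_M\cdots T_1\tag{II.1}
$$

has eigenvalues $y_1\ge\dots\ge y_{2N}$ with $y_jy_{2N+1-j}=1$. The Lyapunov exponents are $\gamma_j=\lim_{M\to\infty}(2M)^{-1}\mathbb E\ln y_j$. A *Gaussian matrix* has independent standard normal entries in $\mathbb F$. The arrow $\Rightarrow$ denotes convergence in law, and for sequences it refers to finite-dimensional distributions.

For a positive definite matrix $A$, let $A^{(m)}$ be its leading $m\times m$ corner. The *window* $A[l,k]$ is the Schur complement of $A^{(l)}$ in $A^{(l+k)}$. Its inverse is the lower right $k\times k$ corner of $(A^{(l+k)})^{-1}$, and a window of a window is a window. The numbers $\pi_j=A[j-1,1]$ are the *pivots*.

Suppose $A^{(l+k)}=\Psi^\dagger\Psi$, where $\Psi=(\Psi',\Psi'')$ has $l+k$ columns. Let $P$ be the orthogonal projector onto the range of $\Psi'$. The window and an orthonormal frame for it are

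$$
G=\Psi''^\dagger(1-P)\Psi'',\qquad e=(1-P)\Psi''G^{-1/2}.\tag{II.2}
$$

If the scalar product is changed from $1$ to $1+\delta$, then to second order in $\delta$

$$
\Delta\ln\det\Psi'^\dagger\Psi'=\operatorname{tr}P\delta-\tfrac12\operatorname{tr}(P\delta)^2,\qquad
\Delta G=G^{1/2}e^\dagger(\delta-\delta P\delta)e\,G^{1/2}.\tag{II.3}
$$

Our reference process is Brownian motion on positive definite $k\times k$ matrices over $\mathbb F$ [16],

$$
dB_k=B_k^{1/2}\,dZ\,B_k^{1/2}+\Big(\frac{k-1}2+\frac1\beta\Big)B_k\,ds,\qquad B_k(0)=1,\tag{II.4}
$$

where $Z$ is self-adjoint with $dZ_{ab}\,dZ_{cd}=(\delta_{ad}\delta_{bc}+\iota\delta_{ac}\delta_{bd})\,ds$. Its eigenvalues are the squared singular values of Brownian motion on $\mathrm{GL}_k(\mathbb F)$, and they are almost surely distinct for $s>0$. Since $e^\dagger dZ\,P\,dZ\,e=l\,ds$, Eq. (II.3) gives

$$
B_n(s)[l,k]\overset{d}{=}e^{s((n-k)/2-l)}B_k(s).\tag{II.5}
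$$

The same computation shows that the logarithms of the pivots of $B_k(s)$ are independent Gaussians, with means $s(\frac{k+1}2-i)$ and variance $2s/\beta$.

The following criterion applies to arbitrary random matrices. It is proved in Appendix A.

**Proposition 1.** *Let $Y$ be a sequence of random positive definite $n\times n$ matrices over $\mathbb F$ with eigenvalues $y_1\ge y_2\ge\dots$, and let $n\to\infty$. Put $A=\Xi^\dagger Y\Xi$ with an independent $n\times n$ Gaussian matrix $\Xi$, and fix $s>0$.*

*(i) If $A[0,k]\Rightarrow e^{-s(k-1)/2}B_k(s)$ for every $k$, then $(\ln y_i)_{i\ge1}$ converges in law.*

*(ii) If $j\to\infty$, $n-j\to\infty$ and $j^{-1}A[j-K-1,2K+1]\Rightarrow B_{2K+1}(s)$ for every $K$, then $(\ln y_{j+i})_{i\in\mathbb Z}$ converges in law.*

*Both limits are locally finite sequences of real numbers whose laws depend only on $\beta$ and $s$.*

To identify the limits, write $\Xi=UT$ with $U$ unitary and $T$ upper triangular. A window of $A$ is a window of $U^\dagger YU$ multiplied on both sides by a diagonal block of $T$ and its adjoint. This block is $\sqrt{n-l}\,(1+o(1))$. By (II.5) and invariance, (ii) applies to $B_{2j-1}(s)$ and (i) applies to $n^{-1}e^{-s(n-1)/2}B_n(s)$. With $\lambda_i(\cdot)$ denoting the $i$-th largest eigenvalue, we may therefore define, as joint limits in law,

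$$
\hat y^{\rm bulk}_i=\lim_{j\to\infty}\frac{\ln\lambda_{j+i}(B_{2j-1}(s))}{s},\qquad
\hat y^{\rm edge}_i=\lim_{n\to\infty}\Big(\frac{\ln\lambda_i(B_n(s))-\ln n}{s}-\frac{n-1}2\Big).\tag{II.6}
$$

## III. Macroscopic Level Density and Unfolding

Fix $\varepsilon>0$ and $k\ge1$, and assume $x=l/N\le1-\varepsilon$. Constants $c,C>0$ may depend on $E,\lambda,\varepsilon,k$ and on the compact sets involved. They do not depend on $N$, $l$, the time or the initial condition.

### A. Evolution of Volumes

We let $2\times2$ matrices act on the first factor of $\mathbb C^2\otimes\mathbb C^N$, and write $\operatorname{tr}_N$ for the partial trace over the second. Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, $\nu=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and $T_0=\left(\begin{smallmatrix}E&-1\\1&0\end{smallmatrix}\right)$. Take a self-adjoint Brownian motion $W$ with $V_n=W_{n-1}-W_n$, so that $dW\,A\,dW=N^{-1}(\operatorname{tr}A+\iota A^T)\,dt$.

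For a $2N\times(l+k)$ matrix $\Psi_0$ over $\mathbb F$, of full rank and independent of $W$, define

$$
\Psi_t=\big(1+\lambda\nu\otimes(W_t-W_n)\big)T_0\Psi_n,\qquad n<t\le n+1 .\tag{III.1}
$$

Then $\Psi_M=T_M\cdots T_1\Psi_0$.

The scalar products $Q>0$ on $\mathbb C^2$ with $\det Q=1$ form hyperbolic three-space $\mathbb H$. We use the coordinates $\zeta=(w,v)\in\mathbb C\times(0,\infty)$ given by

$$
Q=R^\dagger R,\quad R=\frac1{\sqrt v}\begin{pmatrix}1&-w\\0&v\end{pmatrix},\qquad
dQ=R^\dagger\delta R,\quad \delta=\frac1v\begin{pmatrix}-dv&-dw\\-d\bar w&dv\end{pmatrix}.
$$

Tangent vectors are thus traceless Hermitian matrices $\delta$, and their hyperbolic length is the operator norm. The map $Q\mapsto T_0^\dagger QT_0$ is the isometry

$$
\theta(w,v)=\frac{(E-\bar w,\;v)}{|E-w|^2+v^2}.\tag{III.2}
$$

Let $P,G,e$ be the quantities (II.2) for $R\Psi_t$. They are functions of $t$ and $\zeta$. For $\xi\in\mathbb C^k\setminus\{0\}$, complex also when $\beta=1$, let $e_\xi$ be the unit vector in the direction of $(1-P)R\Psi''_t\xi$. Put

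$$
f=\frac1N\ln\det\Psi_t'^\dagger Q\Psi'_t,\quad g=\ln\xi^\dagger G\xi,\quad
p=\frac1N\operatorname{tr}_NP,\quad \rho=\operatorname{tr}_Ne_\xi e_\xi^\dagger .\tag{III.3}
$$

The matrices $p,\rho\ge0$ have traces $x$ and $1$. By (II.3), $\nabla f\cdot\delta=\operatorname{tr}p\delta$ and $\nabla g\cdot\delta=\operatorname{tr}\rho\delta$. At integer times $f_{n+}=f_n\circ\theta$ and $G_{n+}=G_n\circ\theta$.

Under $R\to(1+\omega)R$, the projector $P$ changes to first order by $(1-P)\omega P+P\omega^\dagger(1-P)$. The matrix $(1-P)R\Psi''$ is multiplied from the left by $1+(1-P)\omega-P\omega^\dagger$. Hence **all $\zeta$-derivatives of $P,e_\xi,p,\rho$ are bounded on compact sets, deterministically.** By interpolation, if two such functions differ by $O(\eta)$, then on a smaller compact set their first derivatives differ by $O(\eta^{1/2})$ and their second derivatives by $O(\eta^{1/4})$.

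Since $R\nu R^{-1}=\nu/v$, a time step amounts to (II.3) with $\delta=\frac\lambda v\sigma_1\otimes dW+\frac{\lambda^2}{v^2}\nu^\dagger\nu\otimes dW^2$. Between integer times we obtain

$$
df=dm+\Big(\mathcal H(p)+\frac{\iota r}N\Big)dt,\qquad
dG=G^{1/2}e^\dagger\Big[\frac\lambda v\sigma_1\otimes dW+\Big(b(p)+\frac{\iota L}N\Big)dt\Big]e\,G^{1/2}.\tag{III.4}
$$

Here $dm=\frac{\lambda}{Nv}\operatorname{tr}P(\sigma_1\otimes dW)$ and

$$
\begin{aligned}
\mathcal H(p)&=\frac{\lambda^2}{v^2}\Big(p_{22}-\frac12\operatorname{tr}(p\sigma_1)^2\Big),&
b(p)&=\frac{\lambda^2}{v^2}\big(\nu^\dagger\nu-\sigma_1p\sigma_1\big),\\
r&=\frac{\lambda^2}{v^2}\Big(p_{22}-\frac1{2N}\operatorname{tr}P\sigma_1P^\Gamma\sigma_1\Big),&
L&=\frac{\lambda^2}{v^2}\big(\nu^\dagger\nu-\sigma_1P^\Gamma\sigma_1\big),
\end{aligned}
$$

where $P^\Gamma$ is $P$ with each of its four blocks transposed in place.

Split $b=\kappa+b^\circ$ into its scalar and traceless parts, and regard $b^\circ$ as a vector field on $\mathbb H$. Then

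$$
\kappa=\frac{\lambda^2(1-x)}{2v^2},\qquad b^\circ_v=\frac{\lambda^2}{2v}(1-p_{11}+p_{22}),\qquad b^\circ_w=\frac{\lambda^2}{v}p_{21}.\tag{III.5}
$$

With $dm^\xi=\frac\lambda ve_\xi^\dagger(\sigma_1\otimes dW)e_\xi$, Eq. (III.4) yields

$$
dg=dm^\xi+\big(b^\circ\cdot\nabla g+\kappa+O(1/N)\big)dt .\tag{III.6}
$$

The bound on the error also holds for its $\zeta$-derivatives.

### B. A Contraction Valid for Every Subspace

**Lemma 2.** *For every $\Psi'$ of rank $l\le(1-\varepsilon)N$ and every tangent vector $\delta$,*

$$
\lambda^2\varepsilon\le2v\,b^\circ_v\le2\lambda^2,\qquad |b^\circ_w|\le\frac{\lambda^2}{2v},\qquad
\langle\nabla_\delta b^\circ,\delta\rangle\le-\frac{\lambda^2\varepsilon}{2v^2}|\delta|^2,\tag{III.7}
$$

*where the last expression is taken in the hyperbolic metric.*

*Proof.* The first two bounds follow from (III.5), $p\ge0$ and $\operatorname{tr}p=x$.

For the third, note that $b^\circ$ is the image under $Q\mapsto Q/\sqrt{\det Q}$ of a field on the cone of all $Q>0$, namely

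$$
\mathbf b(Q)=\lambda^2\Big(\nu^\dagger Q\nu-J\,\tfrac1N\operatorname{tr}_N\big[\Psi'(\Psi'^\dagger Q\Psi')^{-1}\Psi'^\dagger\big]J\Big),\qquad J=\nu^\dagger Q+Q\nu .
$$

At a given point, change the basis by $R$. Then $Q=1$ and $\nu$ is replaced by $\nu/v$. By homogeneity, $D\mathbf b[1]=\mathbf b$.

The length in $\mathbb H$ of a variation $\delta$ at $Q$ is half the difference of the eigenvalues of $Q^{-1}\delta$. Let $\delta$ have eigenvalues $\pm1$ with orthonormal eigenvectors $\alpha_\pm$. Under the linearised flow these eigenvalues move with velocities

$$
\alpha_\pm^\dagger\big(D\mathbf b[\delta]\mp\mathbf b\big)\alpha_\pm
=\mp2\,\alpha_\pm^\dagger D\mathbf b[\alpha_\mp\alpha_\mp^\dagger]\alpha_\pm .
$$

For $\Pi=\alpha_\mp\alpha_\mp^\dagger$ we have $\Pi\alpha_\pm=0$, so

$$
\begin{aligned}
\frac{v^2}{\lambda^2}\alpha_\pm^\dagger D\mathbf b[\Pi]\alpha_\pm
&=\alpha_\pm^\dagger\Big[\nu^\dagger\Pi\nu-\nu^\dagger\Pi p\sigma_1-\sigma_1p\Pi\nu+\sigma_1\tfrac1N\operatorname{tr}_N(P\Pi P)\sigma_1\Big]\alpha_\pm\\
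&=\frac1N\big\|\alpha_\mp^\dagger(\nu-P\sigma_1)\alpha_\pm\big\|_{\rm HS}^2 .
\end{aligned}
$$

The $N\times N$ matrix in the last line is the scalar $\alpha_\mp^\dagger\nu\alpha_\pm$ minus a matrix of rank at most $l$. Restricting to the kernel of the latter bounds the expression below by $(1-x)|\alpha_\mp^\dagger\nu\alpha_\pm|^2$. Finally,

$$
\sum_\pm|\alpha_\mp^\dagger\nu\alpha_\pm|^2=|\alpha_{+,1}|^4+|\alpha_{+,2}|^4\ge\tfrac12 .
$$

The length of $\delta$ therefore decreases at rate at least $\kappa$. ∎

Call a time-dependent field *admissible* if it is locally bounded in $C^1$ and satisfies (III.7). Averages and $C^1$ limits of the fields $b^\circ$ are admissible.

The *backward flow* $\Phi_{t',t}$, $t'\le t$, moves a point along the field as time decreases, and applies $\theta$ at each integer time. Within one unit interval $v^2$ grows by at most $2\lambda^2$, and $w$ moves by at most $\lambda/\sqrt\varepsilon$. After a complete interval $v^2\ge\lambda^2\varepsilon$, so $\theta$ sends the point into $\{|w|^2+v^2\le1/(\lambda^2\varepsilon)\}$. After one more interval the point lies in a fixed compact set.

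All trajectories that start in a compact set $\mathcal K$ therefore stay in a compact set $\mathcal K'$. By (III.7),

$$
\|D\Phi_{t',t}\|\le e^{-c(t-t')}\quad\text{on }\mathcal K.\tag{III.8}
$$

### C. Self-Averaging

Consider two systems (III.1), coupled in any way. They may differ in $\beta,N,l,k$ and in the initial condition. We mark the second with a tilde and assume $\tilde N\ge N$. Write $[u]_{\mathcal K}=(\mathbb E\sup_{\mathcal K}|\nabla u|^2)^{1/2}$. For $u=g-\tilde g$ the supremum also runs over $\xi$ and $\tilde\xi$.

**Lemma 3.** *For every compact $\mathcal K$ there is a compact $\mathcal K''$ such that, for all $t\ge0$,*

$$
[f_t-\tilde f_t]_{\mathcal K}+[g_t-\tilde g_t]^2_{\mathcal K}\le C\big(e^{-ct}\Delta_0+N^{-1}+|x-\tilde x|\big),\tag{III.9}
$$

*where $\Delta_0=[f_0-\tilde f_0]_{\mathcal K''}+[g_0-\tilde g_0]_{\mathcal K''}\le C$.*

*Proof.* Suppose that $du=(\bar b\cdot\nabla u+h)\,dt+d\bar m$ with $\bar b$ admissible, and that $u_{n+}=u_n\circ\theta$. On $(n,n+1]$ the function $u-(\bar m_t-\bar m_n)$ solves an ordinary transport equation with source $h+\bar b\cdot\nabla(\bar m_t-\bar m_n)$. Integrating along the backward flow and using (III.8), we find, pathwise,

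$$
\sup_{\mathcal K}|\nabla u_t|\le e^{-ct}\sup_{\mathcal K'}|\nabla u_0|+\int_0^te^{-c(t-t')}\sup_{\mathcal K'}|\nabla h_{t'}|\,dt'+C\sum_{n<t}e^{-c(t-n)}\mu_n,\tag{III.10}
$$

where $\mu_n=\sup_{n<t'\le n+1}\|\bar m_{t'}-\bar m_n\|_{C^2(\mathcal K')}$.

The quadratic variation of $\operatorname{tr}A(\sigma_1\otimes dW)$ is at most $C\|A\|_{\rm HS}^2\,dt/N$. Doob's inequality, the Sobolev embedding and the derivative bounds then give $\mathbb E\mu_n^2\le C/N^2$ for $m$, and $\mathbb E\mu_n^2\le C/N$ for $m^\xi$.

The latter bound also holds with a supremum over $\xi$. To see this, write $\xi=G_n(0,1)^{-1/2}\xi'$ on $(n,n+1]$ and include $\xi'$, on the unit sphere, among the Sobolev variables. The derivatives of $e_\xi$ in $(\zeta,\xi')$ are bounded by powers of $C(1+\|W_t-W_n\|)$, whose moments are bounded uniformly in $N$.

Since $\mathcal H$ is quadratic,

$$
\mathcal H(p)-\mathcal H(\tilde p)=\operatorname{tr}\Big[(p-\tilde p)\,\frac{b(p)+b(\tilde p)}2\Big].
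$$

Thus (III.10) applies to $u=f-\tilde f$ with $\bar b=(b^\circ+\tilde b^\circ)/2$ and $h=O(N^{-1}+|x-\tilde x|)$ in $C^1$. This proves the bound for $f$.

For $u=g-\tilde g$ take $\bar b=b^\circ$ and $h=(b^\circ-\tilde b^\circ)\cdot\nabla\tilde g+\kappa-\tilde\kappa+O(1/N)$. By interpolation, $[h]_{\mathcal K'}$ is at most a constant times the square root of the bound for $f$ on a larger compact set. This proves the bound for $g$, with a smaller $c$. ∎

Apply Lemma 3 to independent systems, discarding initial steps of one of them if necessary. It shows that $\mathbb Ep_{n+t}$ and $\mathbb E\rho_{n+t}$ are Cauchy as $n,N\to\infty$ with $l/N\to x$. Their limits $p^*_t(\zeta)$ and $\rho^*_t(\zeta)$ have period one in $t$ and are continuous in $x$. They do not depend on $\beta$, $k$, $\xi$ or the initial condition.

By the derivative bounds, the limits are smooth in $\zeta$ and Lipschitz in $t\in(0,1]$. The traceless part of $p^*$ is a gradient $\nabla f^*$, and (III.4) gives

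$$
\partial_t\nabla f^*=\nabla\mathcal H(p^*).\tag{III.11}
$$

From now on starred quantities are evaluated at $x=l/N$. Put $\epsilon_t=e^{-ct}+1/N$. Letting $\tilde N\to\infty$ in (III.9) yields, in $L^2$ and uniformly over $\mathcal K$ and $\xi$,

$$
p_t-p_t^*=O(\epsilon_t),\qquad \rho_t-\rho_t^*=O(\epsilon_t^{1/2}).\tag{III.12}
$$

By (III.8), the backward flow of $b^*=b^\circ(p^*)$ has a unique trajectory $\zeta_t=(w_t,v_t)$ of period one, and it depends continuously on $x$. The system with $\beta=1$ is symmetric under $Q\mapsto\bar Q$. Hence $w_t$, $p_t^*(\zeta_t)$ and $\rho_t^*(\zeta_t)$ are real.

### D. The Lyapunov Spectrum and Its Spacings

We now evaluate the window on this trajectory. The process $G_t=G_t(\zeta_t)$ is continuous at integer times. Because $\dot\zeta_t=-b^*$, the motion of $\zeta_t$ cancels the non-scalar drift of order one in (III.4). What remains is

$$
dG=G^{1/2}\big(dZ^N+\kappa\,dt+D_t\,dt\big)G^{1/2},\tag{III.13}
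$$

$$
dZ^N=\frac\lambda ve^\dagger(\sigma_1\otimes dW)e,\qquad D_t=e^\dagger\Big(b(p_t)-b(p^*_t)+\frac{\iota L}N\Big)e .
$$

Every complex unit vector in the range of $e$ is some $e_\xi$. So (III.12) gives $e^\dagger\delta e=\operatorname{tr}(\rho^*\delta)1_k+O(\epsilon_t^{1/2})$ for each $2\times2$ matrix $\delta$. Inserting this into the covariance of $W$, we obtain

$$
dZ^N_{ab}\,dZ^N_{cd}=\frac{\varsigma_t(\delta_{ad}\delta_{bc}+\iota\delta_{ac}\delta_{bd})+O(\epsilon_t^{1/2})}{N}\,dt,\qquad
\varsigma_t=\frac{2\lambda^2}{v_t^2}\big(\rho^*_{11}\rho^*_{22}+\rho_{12}^{*2}\big).\tag{III.14}
$$

The terms $L$ and $r$ matter only for $\beta=1$. For real $w$ the projector $P$ is then real symmetric, and

$$
\sigma_1P^\Gamma\sigma_1=\tfrac12(P+\sigma_1P\sigma_1+\sigma_2P\sigma_2-\sigma_3P\sigma_3).\tag{III.15}
$$

By (II.3), $e_\xi^\dagger Le_\xi$ is therefore a polynomial in the first two derivatives of $g$, with smooth coefficients. The same is true of $r$ in terms of $f$. In particular $e^\dagger Le=L_t^*1_k+O(\epsilon_t^{1/4})$ with a bounded deterministic number $L^*_t$. We conclude that, in $L^1$,

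$$
D_t=\Big(d_t+\frac{\iota L_t^*}N\Big)1_k+O(\epsilon_t^{5/4}),\qquad d_t=\operatorname{tr}\rho^*_t\big(b(p_t)-b(p_t^*)\big)=O(\epsilon_t).\tag{III.16}
$$

Define the continuous functions

$$
\gamma(x)=\frac{\lambda^2(1-x)}4\int_0^1\frac{dt}{v_t^2},\qquad S(x)=\int_0^1\varsigma_t\,dt .\tag{III.17}
$$

We claim that $S>0$. Otherwise $\rho^*_t(\zeta_t)$ would equal $\mathrm{diag}(1,0)$ for all $t$, or $\mathrm{diag}(0,1)$ for all $t$. At an integer time it is conjugated by the unitary matrix $R(\zeta)T_0R(\theta\zeta)^{-1}$. The lower left entry of this matrix is non-zero, so it commutes with neither projector. This contradicts periodicity.

Now let $\Psi_0$ consist of the first columns of a Gaussian matrix $\Xi$, and put $A=\Xi^\dagger Y\Xi$. Then $A[l,k]$ is the window $G_M$ at $\zeta=(0,1)$. By the Cauchy–Binet formula, $\mathbb E\ln\det A^{(j)}-\sum_{i\le j}\mathbb E\ln y_i$ is bounded in $M$. Hence $\gamma_j=\lim_M(2M)^{-1}\mathbb E\ln\pi_j$. Replacing $(0,1)$ by $\zeta_M$ changes $\pi_j$ by a bounded factor.

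For $l=j-1$ and $k=1$, Eqs. (III.13)–(III.16) give $\gamma_j=\gamma(l/N)+O(1/N)$. For $k=2$ we have $\ln(\pi_j/\pi_{j+1})=2\ln G_{11}-\ln\det G$. The scalar drifts cancel in this combination, and Itô's formula leaves the drift

$$
-\frac2\beta\frac{\varsigma_t}N+\Big(\frac2\beta+1\Big)\frac{\varsigma_t}N+O(\epsilon_t^{5/4}).
$$

Therefore $2N(\gamma_j-\gamma_{j+1})=S(l/N)+O(N^{-1/4})$. Summing over $j$ shows that $\gamma$ is differentiable, with

$$
S=-2\gamma'.\tag{III.18}
$$

Together with the evaluation of (III.17) in Appendix B, this proves our first result.

**Theorem 1.** *Fix $\beta\in\{1,2\}$, $E\in\mathbb R$ and $\lambda>0$. There is a $C^1$ function $\gamma>0$ on $[0,1)$, independent of $\beta$ and with $\gamma'<0$, such that (I.3) holds uniformly in $1\le j\le(1-\varepsilon)N$ for every $\varepsilon>0$. For $\gamma=\gamma(x)$ the equation*

$$
\lambda^2=4\tanh\mu\,\big(\cosh^2\mu-c_\mu^2\cosh^2\gamma\big),\qquad c_\mu=\frac{E\cosh\mu}{4\cosh^2\mu-2\cosh^2\gamma},\tag{III.19}
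$$

*has exactly one root $\mu\ge\gamma$, and*

$$
x=1-\frac{2}{\lambda^2}(1-c_\mu^2)\sinh2\gamma .\tag{III.20}
$$

## IV. Bulk Statistics

We keep the Gaussian initial condition and take $M\propto N$.

**Proposition 4.** *Let $k$ be fixed, $l/N\to x\in[0,1)$ and $M/N\to\tau\in(0,\infty)$. There are deterministic numbers $c_N$ such that $e^{-c_N}A[l,k]\Rightarrow B_k(s)$, where $s=\tau S(x)=2\tau|\gamma'(x)|$.*

*Proof.* **The initial layer.** Changing one column of $\Psi_0'$ changes $p_0$ by $O(1/N)$. By the Efron–Stein inequality, $p_0(\zeta)$ is within $o(1)$ of its mean. Given $\Psi_0'$, the matrix $\Psi_0''$ is Gaussian, so

$$
G_0(\zeta)=N\operatorname{tr}\big((1-p_0)RR^\dagger\big)\,(1_k+o(1))
$$

in probability. By the derivative bounds, $\Delta_0=o(1)$ in Lemma 3 for two independent copies of the system.

On any fixed interval $[0,t_0]$ the matrix $D_t$ is thus within $o(1)$ of a deterministic scalar, and $Z^N=o(1)$. It follows that $G_{t_0}$ is a deterministic multiple of $1_k+o(1)$. This remains true if $t_0\to\infty$ slowly enough, which we now assume, with $t_0=o(N)$. Note that then $\int_{t_0}^M\epsilon_t^{5/4}dt\to0$.

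**The scalar drift.** The variable $d_t$ is of size $1/N$, so its integral could a priori produce a random shift of order one. We show that it does not.

Put $\eta=\nabla f-\nabla f^*$. Then $d_t=\eta_t(\zeta_t)\cdot\ell_t$, where the deterministic vector $\ell_t$ is the traceless part of $-\lambda^2\sigma_1\rho^*_t\sigma_1/v_t^2$. By (III.4) and (III.11),

$$
d\eta=\nabla\Big(b^*\cdot\eta+\mathcal Q(\eta)+\frac{\iota r}N\Big)dt+\nabla dm,
$$

where $\mathcal Q$ is a quadratic form with smooth coefficients. Let $\Phi$ be the backward flow of $b^*$, and define

$$
\chi_t=\int_t^\infty D\Phi_{t,t'}(\zeta_{t'})\,\ell_{t'}\,dt' .
$$

This vector is bounded by (III.8) and is tangent to the plane of real $w$. In coordinates it satisfies $\dot\chi=-Db^*\chi-\ell$. The product $\eta_t(\zeta_t)\cdot\chi_t$ is continuous at integer times, and

$$
d(\eta\cdot\chi)=-d_t\,dt+\chi\cdot\nabla\Big(\mathcal Q(\eta)+\frac{\iota r}N\Big)dt+\chi\cdot\nabla dm .\tag{IV.1}
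$$

We integrate from $t_0$ to $M$ and consider the terms in turn.

- The boundary terms are $o(1)$ by (III.12).
- The martingale has variance $O(M/N^2)$.
- The term $\nabla\mathcal Q(\eta)$ is $O(\epsilon_t^{3/2})$ in $L^1$.
- By (III.15), $\chi\cdot\nabla r$ involves only the first three derivatives of $f$. It equals a deterministic number up to $O(\epsilon_t^{1/4})$.

Hence $\int_{t_0}^Md_t\,dt$ is deterministic up to $o(1)$ in $L^1$.

**The diffusion limit.** Divide $G_t$ by its deterministic size at $t_0$ and by $\exp\int_{t_0}^t(\kappa+d_{t'}+\iota L^*_{t'}/N)\,dt'$. The result $\hat G$ starts at $1_k+o(1)$ and solves

$$
d\hat G=\hat G^{1/2}(dZ^N+\hat D\,dt)\hat G^{1/2},\qquad \mathbb E\int_{t_0}^M\|\hat D\|\,dt\to0 .
$$

By (III.14), the periodicity of $\varsigma$ and the martingale central limit theorem, $u\mapsto Z^N_{t_0+Nu}-Z^N_{t_0}$ converges to $u\mapsto Z(S(x)u)$. Its quadratic variation is uniformly bounded on bounded intervals.

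The coefficients of the equation are smooth on the cone of positive matrices, and the limiting equation has a unique solution that never leaves this cone. The stability theorem for stochastic differential equations [17] then shows that $\hat G_M$ converges to the solution of (II.4) without its drift, at time $s$. This is a constant multiple of $B_k(s)$.

**The Euclidean norm.** Integrate the second estimate of (III.12) along the geodesic from $\zeta_M$ to $(0,1)$. The difference $g_M(0,1)-g_M(\zeta_M)$ is deterministic up to $o(1)$, uniformly in $\xi$. As quadratic forms, $A[l,k]$ and $G_M(\zeta_M)$ thus agree up to a deterministic factor and a factor $1+o(1)$. ∎

Apply Proposition 4 to the windows $A[j-K-1,2K+1]$. By (II.5), the middle pivot $\pi_j$ has the same limit law for every $K$. The centrings for different $K$ therefore differ by $o(1)$, and one sequence $c_N$ serves for all of them. Proposition 1(ii) now applies to $je^{-c_N}Y$. Absorbing $\ln j$ into $c_N$, we arrive at the main result.

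**Theorem 2.** *Fix $\beta\in\{1,2\}$, $E\in\mathbb R$ and $\lambda>0$. Let $N\to\infty$ with $M/N\to\tau\in(0,\infty)$, $j\to\infty$ and $j/N\to x\in[0,1)$. Put $s=2\tau|\gamma'(x)|$. There are deterministic numbers $c_N$ such that the eigenvalues of (II.1) satisfy*

$$
\Big(\frac{\ln y_{j+i}-c_N}{s}\Big)_{i\in\mathbb Z}\Rightarrow\big(\hat y_i^{\rm bulk}\big)_{i\in\mathbb Z}.\tag{IV.2}
$$

The case $x=0$ covers all indices $1\ll j\ll N$. Since the centring is deterministic, (IV.2) describes the positions of the levels relative to a fixed lattice, and not only their gaps.

## V. Soft Edge

At the soft edge we use Proposition 4 with $l=0$. The first pivot of $e^{-s(k-1)/2}B_k(s)$ has the law of $B_1(s)$ for every $k$. As above, there is a single sequence $c_N$ with $e^{-c_N}A[0,k]\Rightarrow e^{-s(k-1)/2}B_k(s)$ for all $k$. Proposition 1(i) gives the following.

**Theorem 3.** *Fix $\beta\in\{1,2\}$, $E\in\mathbb R$ and $\lambda>0$. Let $N\to\infty$ with $M/N\to\tau\in(0,\infty)$, and put $s=2\tau|\gamma'(0)|$. There are deterministic numbers $c_N$ such that*

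$$
\Big(\frac{\ln y_i-c_N}s\Big)_{i\ge1}\Rightarrow\big(\hat y_i^{\rm edge}\big)_{i\ge1}.\tag{V.1}
$$

## VI. Dyson's Brownian Motion and the Width-to-Spacing Ratio

The logarithms $u_i$ of the eigenvalues of (II.4) satisfy

$$
du_i=\sqrt{2/\beta}\;d\mathsf w_i+\frac12\sum_{i'\ne i}\coth\frac{u_i-u_{i'}}2\,ds,
$$

with independent standard Brownian motions $\mathsf w_i$. For $\beta=2$ it is known [18] that the $u_i$ belonging to $B_n(s)$ have the law of the eigenvalues of $s\,\mathrm{diag}(\frac{n-1}2,\dots,-\frac{n-1}2)+Z(s)$.

After division by $s$ this is Dyson's Brownian motion started from a picket fence of unit spacing, at time $a=1/s$. For odd $n\to\infty$ its eigenvalues converge to the determinantal process with kernel (I.1) [3]. Its upper edge converges to the critical soft edge process of Ginibre products, up to a shift and the choice of scale [1, Sec. VII], [4]. By (II.6), **for GUE blocks these two processes are the limits in Theorems 2 and 3.**

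It remains to compare $a$ with the rule proposed in [1]. The finite-time Lyapunov exponents of the Gram–Schmidt algorithm are $(2M)^{-1}\ln\pi_j$. For Ginibre products, their means and widths are the ones that define the width-to-spacing ratio in [1].

By Proposition 4, in the block Anderson model they are asymptotically independent Gaussians with spacing $s/(2M)$ and width $\sqrt{2s/\beta}/(2M)$. Therefore, for both symmetry classes,

$$
\mathrm{WSR}^2=\frac{2}{\beta s}=\frac1{\beta\tau|\gamma'(x)|},\tag{VI.1}
$$

which is (I.4) and equals $1/s$ for $\beta=2$. At the band centre $E=0$, Eq. (III.20) gives

$$
a=\frac{2\sqrt{4+\lambda^4(1-x)^2}}{\beta\,\tau\,\lambda^2}.\tag{VI.2}
$$

## VII. Summary

We have proved that the local statistics found in [1] governs the transfer matrix of the block Anderson model with GUE blocks, for $M\propto N$ and $j\le(1-\varepsilon)N$. For GOE blocks we obtained its real counterpart. Energy and disorder enter the unfolded limit only through the slope of the Lyapunov spectrum. The reason is Eq. (III.18): the noise that broadens a finite-time exponent also fixes its distance from its neighbours. Isotropy is not assumed. It arises within each finite window as a consequence of Lemma 2.

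Several cases are left open here. The contraction estimate degenerates as $x\to1$, so the exponents closest to zero are excluded. We do not treat the regime $M\ll N$ or non-Gaussian blocks. For $\beta=1$ the limits are identified by (II.6), but we give no formula for their correlation functions.

## Appendix A: From Windows to Eigenvalues

We use the following standard fact twice. Suppose $X_n$ is approximated in probability by $X_{n,K}$ as $K\to\infty$, uniformly for large $n$, and $X_{n,K}$ converges in law for each $K$. Then $X_n$ converges in law, and its limit is determined by those of the $X_{n,K}$.

### 1. The edge

**Lemma 5.** *Let $H$ be a sequence of random positive matrices of growing size, with eigenvalues $h_1\ge h_2\ge\dots$. Let $\Gamma$ be an independent Gaussian matrix with $k$ columns. Suppose that, for every $k$, $\Gamma^\dagger H\Gamma$ converges in law to a matrix with almost surely distinct eigenvalues. Then $\operatorname{tr}H$ is tight, and $(h_i)$ converges in law to a strictly positive sequence whose law is determined by these limits.*

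*Proof.* For $k=1$ the Paley–Zygmund inequality gives $\mathbb P(\Gamma^\dagger H\Gamma\ge\frac12\operatorname{tr}H\mid H)\ge c$. So $\operatorname{tr}H$ is tight. Next,

$$
\mathbb E\Big[\big\|H^{1/2}(k^{-1}\Gamma\Gamma^\dagger-1)H^{1/2}\big\|^2_{\rm HS}\,\Big|\,H\Big]\le\frac{2(\operatorname{tr}H)^2}k .\tag{A.1}
$$

Hence $\lambda_i(\Gamma^\dagger H\Gamma)/k$ approximates $h_i$, and convergence follows.

For positivity take $k=i+1$, and let $H'$ be $H$ with its $i-1$ largest eigenvalues set to zero. Then $\Gamma^\dagger H'\Gamma=\operatorname{tr}H'+O(\sqrt{h_i\operatorname{tr}H})$ in conditional $L^2$, while $\Gamma^\dagger(H-H')\Gamma$ has a kernel of dimension at least two. A small $h_i$ thus forces two eigenvalues of $\Gamma^\dagger H\Gamma$ to be close. So the limit of $h_i$ has no mass at zero. ∎

With $H=Y$ this proves Proposition 1(i). Local finiteness follows from the tightness of the trace.

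### 2. The lower edge of a corner

Assume the hypothesis of (ii), and let $m=j+q$ with $q\in\mathbb Z$ fixed. By (II.5),

$$
j^{-1}A[m-k,k]\Rightarrow e^{-sq+s(k-1)/2}B_k(s).
$$

The matrix $H=(A^{(m)})^{-1}$ is rotation invariant in law, and its lower right corner is $A[m-k,k]^{-1}$. Write $\Gamma=U(\Gamma^\dagger\Gamma)^{1/2}$, where $U$ is a uniformly distributed isometry and $\Gamma^\dagger\Gamma/j\to1$. Then $\Gamma^\dagger H\Gamma$ has the same limit law as $jA[m-k,k]^{-1}$.

By Lemma 5, $\operatorname{tr}(A^{(m)})^{-1}$ is tight. Moreover, the smallest eigenvalues of $A^{(m)}$ converge jointly in law to $e^{-sq}$ times a positive, finite sequence whose law depends only on $\beta$ and $s$.

### 3. An a priori bound

We show that $\Sigma=\sum_i\min(y_i,1/y_i)$ is tight. Condition on $Y$, which we may take to be diagonal. Write

$$
A^{(j)}=\sum_iy_i\,\xi_i\xi_i^\dagger,\qquad A_i=A^{(j)}-y_i\,\xi_i\xi_i^\dagger,
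$$

with independent Gaussian vectors $\xi_i\in\mathbb F^j$. The Sherman–Morrison formula gives

$$
\operatorname{tr}(A^{(j)})^{-1}=\sum_iy_i\big\|(A^{(j)})^{-1}\xi_i\big\|^2=\sum_i\frac{y_i\|A_i^{-1}\xi_i\|^2}{(1+y_i\,\xi_i^\dagger A_i^{-1}\xi_i)^2}.\tag{A.2}
$$

We have $\|A_i^{-1}\|\ge\|(A^{(j)})^{-1}\|$. Also, $A_i$ has the law of $A^{(j+1)}$ compressed to the orthogonal complement of its own $i$-th Gaussian vector. By interlacing, $\operatorname{tr}A_i^{-1}$ is stochastically dominated by $\operatorname{tr}(A^{(j+1)})^{-1}$.

Given $\epsilon>0$, part 2 provides $\Lambda\ge1$ such that each of the events

$$
\operatorname{tr}(A^{(j+1)})^{-1}\le\Lambda,\qquad\|(A^{(j)})^{-1}\|\ge1/\Lambda
$$

has probability at least $1-\epsilon$ for large $n$. Outside a set of $Y$ of probability $8\epsilon$, both have conditional probability at least $3/4$. For such $Y$ and every $i$, the event

$$
\Omega_i=\{\operatorname{tr}A_i^{-1}\le\Lambda,\ \|A_i^{-1}\|\ge1/\Lambda\}
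$$

has conditional probability at least $1/2$. It is independent of $\xi_i$, and it implies $\operatorname{tr}(A^{(j)})^{-1}\le\Lambda$.

On $\Omega_i$, with probability at least $1/2$ over $\xi_i$, we have both $\xi_i^\dagger A_i^{-1}\xi_i\le10\Lambda$ and $\|A_i^{-1}\xi_i\|^2\ge1/(4\Lambda^2)$. Averaging (A.2) over the event $\operatorname{tr}(A^{(j)})^{-1}\le\Lambda$ yields

$$
\Lambda\ge\frac1{16\Lambda^2}\sum_i\frac{y_i}{(1+10\Lambda y_i)^2}.
$$

So $\Sigma$ is tight.

### 4. Removing the corner

For $K\ge4$ put

$$
z_{l,K}=\frac{\lambda_l(A^{(l+K)})}K,\qquad U_l=\sum_{i\ge l}y_i,\qquad U'_l=\sum_{i\le l}\frac1{y_i}.
$$

We claim that

$$
z_{l,K}\le y_l+\epsilon_KU_l,\qquad z_{l,K}^{-1}\le y_l^{-1}+\epsilon'_KU'_l,\qquad \mathbb E[\epsilon_K^2+\epsilon_K'^2\mid Y]\le C/K .\tag{A.3}
$$

For the first bound, restrict $A^{(l+K)}$ to the $(K+1)$-dimensional space orthogonal to its first $l-1$ Gaussian vectors. Then use the min-max principle and (A.1) with $H=\mathrm{diag}(y_l,y_{l+1},\dots)$.

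For the second, drop the terms with $i>l$. This gives $\lambda_l(A^{(l+K)})^{-1}\le\|Y_l^{-1/2}\mathcal W^{-1}Y_l^{-1/2}\|$, where $Y_l=\mathrm{diag}(y_1,\dots,y_l)$ and $\mathcal W$ is an $l\times l$ Wishart matrix with $l+K$ degrees of freedom. Each principal $2\times2$ block of $\mathcal W^{-1}$ is the inverse of a Wishart matrix with $K+2$ degrees of freedom. Hence $\mathbb E|(K\mathcal W^{-1}-1)_{ab}|^2\le C/K$, and the Hilbert–Schmidt norm gives the bound as in (A.1).

Let $j_0$ be the number of $y_i>1$. By part 2, $z_{j+q,4}$ converges in law to $e^{-sq}$ times a fixed positive random variable. If $j_0<j+q$, then $U_{j+q}\le\Sigma$. By (A.3) this has small probability when $q$ is large and negative. If $j_0\ge j+q$, then $U'_{j+q}\le\Sigma$, which has small probability when $q$ is large and positive. Therefore $j_0-j$ is tight.

Now use

$$
U_l\le(|l-j_0|+1)y_l+\Sigma,\qquad U_l'\le(|l-j_0|+1)/y_l+\Sigma .
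$$

For fixed $l-j$ and $K\to\infty$, Eq. (A.3) becomes

$$
z_{l,K}\le(1+o(1))y_l+o(1),\qquad z_{l,K}^{-1}\le(1+o(1))y_l^{-1}+o(1)
$$

in probability, uniformly for large $n$. Thus $z_{l,K}$ approximates $y_l$ in the compact space $[0,\infty]$. For finitely many $l$ we choose a common value of $l+K$, so that part 2 gives joint convergence. Consequently $(y_{j+q})_q$ converges to a sequence $(\bar y_q)$ in $[0,\infty]$ whose law depends only on $\beta$ and $s$.

The convergence of windows in part 2, which is all we have used, also holds for the pair $(e^sY,\,j+1)$. Hence $e^s\bar y_{q+1}$ has the law of $\bar y_q$. In particular $\mathbb P(\bar y_q=\infty)$ and $\mathbb P(\bar y_q=0)$ do not depend on $q$, and tightness of $j_0-j$ forces both to vanish. The same identity shows that $\ln\bar y_q\to\mp\infty$ as $q\to\pm\infty$. This proves Proposition 1(ii). ∎

## Appendix B: The Periodic Trajectory

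On the plane of real $w$ put $\alpha=\partial_wf^*=-2p^*_{12}/v$ and $z=1+v\,\partial_vf^*=1-p^*_{11}+p^*_{22}\ge1-x$. Then

$$
\mathcal H=\frac{\lambda^2}4\Big(\frac{z^2-(1-x)^2}{v^2}-\alpha^2\Big).
$$

Follow $\zeta_t$ backwards through one unit interval, and label the starting and final values by $0$ and $1$. This curve is a characteristic of (III.11). So $\alpha$ and $\mathcal H$ are conserved, while $w$ changes at rate $-\lambda^2\alpha/2$ and $v^2$ at rate $\lambda^2z$.

It follows that $z$ is affine and non-decreasing. Moreover $v^2$ is a polynomial of degree at most two, with leading coefficient $\lambda^2(z_1-z_0)/2$ and discriminant $\lambda^4(1-x)^2$. Integrating (III.17) by partial fractions, we obtain

$$
\begin{gathered}
2v_0v_1\sinh2\gamma=\lambda^2(1-x),\qquad 
2v_0v_1\cosh2\gamma=v_0^2+v_1^2-\tfrac{\lambda^2}2(z_1-z_0),\\
v_1^2-v_0^2=\tfrac{\lambda^2}2(z_0+z_1).
\end{gathered}\tag{B.1}
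$$

By (III.2), the trajectory closes when $w_0+iv_0=(E-w_1-iv_1)^{-1}$. Write this number as $e^{-\mu+i\varphi}$. Then

$$
v_0=e^{-\mu}\sin\varphi,\qquad v_1=e^\mu\sin\varphi,\qquad \tfrac{\lambda^2}2\alpha=2\cosh\mu\cos\varphi-E.\tag{B.2}
$$

From $v_1>v_0$, $z_1\ge z_0$ and (B.1) we get $\mu\ge\gamma$.

The relation $f_{n+}=f_n\circ\theta$ gives $\alpha v_1-i(z_1-1)=e^{2i\varphi}\big(\alpha v_0-i(z_0-1)\big)$. Equivalently,

$$
z_0+z_1-2=2\alpha\cos\varphi\sinh\mu,\qquad (z_0-z_1)\cos\varphi=2\alpha\sin^2\varphi\cosh\mu .\tag{B.3}
$$

The second equations of (B.1) and (B.3) combine to

$$
\lambda^2\alpha\cosh\mu=-4(\cosh^2\mu-\cosh^2\gamma)\cos\varphi .
$$

With (B.2) this says $\cos\varphi=c_\mu$. The last equation of (B.1) and the first of (B.3) then give (III.19). The first equation of (B.1) is (III.20).

For fixed $\gamma$, the function $c_\mu^2$ is non-increasing in $\mu\ge\gamma$. The right side of (III.19) is therefore strictly increasing wherever it is positive, so the root is unique. This completes the proof of Theorem 1.
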